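# Optimal cost of multiscale methods for discretized continuous optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discretized optimization problem with a Lipschitz solution can be solved on the finest grid alone or with the help of coarser grids. Richardson, Marusenko, and Friedlander gave sufficient conditions under which a coarse-to-fine pass with a $q$-linearly convergent update has lower cost and a smaller error bound than fine-grid iteration. This paper determines the least possible cost in their model, with and without coarse grids. The upper and lower bounds match up to constants independent of the rate, the grid size, and the accuracy. They hold in every spatial dimension, and the lower bounds cover all adaptive randomized algorithms. At the accuracy of a grid with $I$ points, and for $q\ge1/e$, coarse grids reduce the optimal cost by a factor of order exactly $\log(2+(1-q)I)$. At that accuracy, the greedy coarse-to-fine method has optimal order if and only if $(1-q)I$ stays bounded away from zero. The advantage of coarse grids persists for gradient methods on convex quadratics.

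**Key words.** multiresolution analysis, nested iteration, oracle complexity, cutting-plane methods

**AMS subject classifications.** 65K10, 65Y20, 90C60

## 1. Introduction

Unknown densities, signals, and coefficients are usually computed through their values on a grid. A problem

$$\min_f\{\mathcal L(f)\mid f\in\mathcal C\}\tag{P}$$

over functions on $[0,1]^d$ then gives rise to a family of problems

$$\min_{x_s}\{\tilde{\mathcal L}_s(x_s)\mid x_s\in\tilde{\mathcal C}_s\},\qquad s=1,\dots,S,\tag{$\mathrm P_s$}$$

on dyadic grids, of which $s=1$ is the finest. Coarse problems are cheap to update, and their solutions approximate the fine one.

Richardson, Marusenko, and Friedlander [13] study this hierarchy for $d=1$ under three assumptions. The minimizers are samples of a Lipschitz function, each scale has a black-box update that contracts the error by a factor $q$, and an update on $I$ points costs $\Theta(I^p)$ with $p\ge1$. Their central result is that, on sufficiently large grids, a coarse-to-fine pass has lower cost and a smaller error bound than iteration at the finest scale. They prove this for a greedy variant when $q<1/2$, and for a lazy variant when enough iterations are used [13, Corollaries 5.6 and 5.9].

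That result compares upper bounds for particular methods. It leaves open how large the gain is, whether a better single-scale algorithm could erase it, and whether a better use of the hierarchy could enlarge it. This paper answers these questions by determining the optimal cost on both sides.

### 1.1. Contributions

Let $I$ be the size of the finest grid, $L$ the Lipschitz constant, and $\epsilon$ the target error in the discrete $L^2$ norm. Put

$$\tau=\frac1{\log(1/q)},\qquad N=\frac L\epsilon .$$

Thus $\tau$ is the number of updates needed to reduce the error by a factor $e$.

- *Optimal costs* (Section 5). Theorem 5.1 gives the optimal multiscale and single-scale costs for all $q\in(0,1)$, $p>0$, and $d\ge1$. Its constants do not depend on $q$, $I$, or $N$. Table 1.1 shows a special case.

- *Size of the multiscale advantage* (Corollary 5.2). At grid accuracy and for $q\ge1/e$, the ratio of the two costs has order $\log(2+(1-q)I)$. It therefore diverges if and only if $(1-q)I\to\infty$.

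- *Optimality of the greedy method* (Corollary 5.3). The greedy method has optimal order exactly when $\tau=O(\min\{I,N^d\})$. In that range, cycling between scales, extrapolation, and randomization gain at most a constant factor.

- *A faster single-scale method* (Section 3.3). A cutting-plane method with a multiscale Gaussian weight exploits Lipschitz continuity without using any coarse problem. It attains the single-scale optimum, including the power law in the middle row of Table 1.1.

- *Separation on convex quadratics* (Section 4.2). For a fixed condition number, every deterministic single-scale gradient method is more expensive than greedy multiscale by a factor $\Omega(\log I)$ at grid accuracy.

| Range of $\tau$ | Best single-scale | Best greedy schedule | Best multiscale |
|---|---|---|---|
| $1\le\tau\le N$ | $I^p\,\tau\log(eN/\tau)$ | $N^p\tau$ | $N^p\tau$ |
| $N\le\tau\le I^3/N^2$ | $I^p(\tau N^2)^{1/3}$ | $N^p\tau$ | $N^{p+1}\log(e\tau/N)$ |
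| $\tau\ge I^3/N^2$ | $I^{p+1}\log(e\tau N^2/I^3)$ | $N^p\tau$ | $N^{p+1}\log(e\tau/N)$ |

*Table 1.1. Worst-case costs for $d=1$ and $2^{13}\le N\le I$. Every entry is both an upper and a lower bound, up to constants.*

**Remark 1.1 (Scope).** As in [13], only updates are charged. The greedy method has little other work. The cutting-plane method computes centroids, and we make no claim about its running time. The lower bounds in Theorem 5.1 concern the whole class of $q$-linear rules. A particular rule, such as gradient descent on a convex objective, may admit acceleration. Theorem 4.3 gives lower bounds for that case, for deterministic algorithms only.

### 1.2. Related work

Coarse-to-fine warm starts are the nested iteration of multigrid theory [3, 5], where it is classical that a uniformly contracting solver reaches grid accuracy at the cost of a bounded number of fine iterations. Weissmann, Wilson, and Zech [16] prove a corresponding logarithmic saving for multilevel optimization at a fixed rate. Their optimality statements concern an error recursion and one gradient-descent example. Ardestani-Jaafari, Hare, and Huang [1] optimize iteration budgets in a cost model built from distances between minimizers. These results concern the scheduling of a given iteration, whereas our lower bounds apply to every algorithm.

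A second line of work assumes that the gradients at different levels approximate one another. Paing and Jacot [12] show that randomization can then reduce the total cost to about that of one accurate gradient, provided accuracy is sufficiently expensive. The model of [13] relates only the minimizers. Theorem 5.1 shows that no such reduction is possible under this weaker assumption.

Third, cutting planes are an established way to accelerate a slow contraction. Sikorski, Tsay, and Woźniakowski [15] used ellipsoids and centroids. Huang, Khachiyan, and Sikorski [6] reduce the error by a factor $\rho$ in dimension $m$ with $O(m\log(\rho/(1-q)))$ evaluations. Maps that contract only toward the fixed point are treated in [2]. For convex minimization, the recent preprint [11] obtains matching bounds of the form $1+m\log(1+K/m)$, using random nested cubes for the lower bound. Our one-scale estimates, Corollary 3.3 and Lemma 4.1, are counterparts of these results. Our contribution is the optimal cost over the hierarchy and over the Lipschitz class, whose effective dimension depends on both $q$ and $\epsilon$.

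Finally, we borrow several devices. Centroids of log-concave weights appear in margin-based learning [4]. Nested boxes and resisting oracles go back to Nemirovsky and Yudin [9], and the chain operators of Theorem 4.3 are those of [8, 10]. Here the chain must also be rotated so that its solution remains Lipschitz.

## 2. The multiscale optimization model

This section states the model of [13] on $[0,1]^d$ and defines the two costs to be compared.

### 2.1. Discretization and interpolation

Fix $S\ge2$. Scale $s$ has mesh width $h_s=2^{s-S-1}$ and grid $T_s=h_s\mathbb Z^d\cap[0,1]^d$, with $I_s=(1+1/h_s)^d$ points. Write $h=h_1$ and $I=I_1$. Then

$$h_s^{-d}\le I_s\le(3/2)^dh_s^{-d},\qquad (5/3)^d\le I_s/I_{s+1}\le2^d.\tag{2.1}$$

Let $|\cdot|$ denote the Euclidean norm. We give $\mathbb R^{I_s}$ the discrete $L^2$ norm $\|x\|=h_s^{d/2}|x|$ and its inner product.

For $x\in\mathbb R^{I_{s+1}}$, let $\underline x\in\mathbb R^{I_s}$ be obtained by midpoint linear interpolation in each coordinate direction. Since $(a+b)^2/4\le(a^2+b^2)/2$, each direction at most doubles $|x|^2$. Hence $\|\underline x\|\le\|x\|$. The repeated interpolation $P_s:\mathbb R^{I_s}\to\mathbb R^{I}$ therefore has norm at most one.

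### 2.2. Update rules and instances

**Definition 2.1 ($q$-linear Update).** Let $x_s^*$ be a minimizer of $(\mathrm P_s)$ and let $0<q<1$. A map $U_s$ is a *$q$-linear update* if

$$\|U_s(x)-x_s^*\|\le q\|x-x_s^*\|\qquad\text{for all }x\in\mathbb R^{I_s}.\tag{2.2}$$

This is [13, Definition 2.11] with one minimizer per scale, as in the error bounds proved there. A rule defined on a closed convex feasible set extends to $\mathbb R^{I_s}$ by projecting first.

**Definition 2.2 (Instances).** An *instance* is a family $(x_s^*,U_s)_{s=1}^S$ satisfying (2.2). It is *sampled* if $x_s^*=f|_{T_s}$ for a function with $|f(t)|\le L$ and $|f(t)-f(t')|\le L|t-t'|_\infty$. For a fixed constant $A\ge2^{d+1}$, it is *consistent* if the details

$$w_S=x_S^*,\qquad w_s=x_s^*-\underline x_{s+1}^*\quad(s<S)$$

satisfy $\|w_s\|\le ALh_s$ for all $s$.

Sampled instances are the setting of [13], with a normalization of the size of $f$. They are consistent by (2.1), because the entries of $w_s$ are at most $2Lh_s$ in magnitude. Consistent instances also allow discretization errors of order $Lh_s$ in the minimizers. They satisfy

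$$x_1^*=\sum_{s=1}^SP_sw_s,\qquad \|x_1^*\|\le AL,\qquad\|x_1^*-P_sx_s^*\|\le ALh_s.\tag{2.3}$$

### 2.3. Algorithms and cost

An algorithm knows $d,S,A,L,q,\epsilon$ and learns about the instance through *calls*. A call chooses a scale $s$ and a point $x$, returns $U_s(x)$, and costs $I_s^p$, where $p>0$. The choices may depend on earlier answers and on a random seed. A *single-scale* algorithm calls only $U_1$.

**Definition 2.3 (Optimal Cost).** An algorithm is *$\epsilon$-accurate* if, on every sampled instance, it stops almost surely and returns $\hat x$ with $\|\hat x-x_1^*\|\le\epsilon$ with probability at least $2/3$. Its cost is the supremum of its expected cost over these instances. The infimum of this cost over all $\epsilon$-accurate algorithms is $C_{\rm MS}$. The infimum over the single-scale ones is $C_{\rm SS}$.

Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $d$, $p$, and $A$ unless stated otherwise. We write $\log_+=\max\{\log,0\}$.

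## 3. Convergence to the fine-scale solution

This section gives the algorithms behind the upper bounds. All of them are deterministic and apply to consistent instances.

### 3.1. Greedy multiscale

We start the greedy method at $x_S^0=0$. It applies $K_s\ge0$ updates at scale $s$ and passes $x_{s-1}^0=\underline x_s^{K_s}$ to the next scale. Part (i) below is the classical nested-iteration estimate [5]. Part (ii) replaces the sum $\sum_sh_sq^{r_s}$ in [13, Theorem 3.5], written in our norm, by a root sum of squares.

**Theorem 3.1 (Greedy Multiscale Error Bound).**

(i) *Let $K_s=\bar K=\lceil\tau\log3\rceil$ for $s\ge2$. On every consistent instance,*

$$\|x_1^{K_1}-x_1^*\|\le3ALh\,q^{K_1},$$

*and the cost is at most $I^p\big(K_1+\bar K/((5/3)^{dp}-1)\big)$.*

(ii) *Let $d=1$ and $r_s=K_1+\dots+K_s$. For every schedule and every sampled instance,*

$$\|x_1^{K_1}-x_1^*\|\le q^{r_S}\|x_S^0-x_S^*\|+\frac L{\sqrt2}\Big(\sum_{s=1}^{S-1}h_s^2q^{2r_s}\Big)^{1/2}.$$

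*Proof.* See Section A.1. ∎

### 3.2. Gaussian cutting planes

When $q$ is near one, an update may make little progress, but it still identifies a halfspace containing the solution. Let $U$ satisfy (2.2) on a Euclidean space $H$, and suppose its fixed point $x^*$ lies in a known convex set $X$. Choose $c\in H$ and a linear map $B$ from another Euclidean space into $H$. Put

$$\gamma=\sqrt{1-q^2},\qquad r=\gamma\epsilon/6.$$

Note that $\gamma^2=1-e^{-2/\tau}\ge1/(2\tau)$ when $\tau\ge1$. Let $\mu$ be the law of $c+BZ+rZ'$, where $Z$ and $Z'$ are independent standard Gaussian vectors.

**Algorithm 1 (Gaussian cutting planes).**

1. Set $\Omega_0=H$.
2. For $i=1,\dots,k$, let $x^i$ be the centroid of $\mu$ restricted to $\Omega_{i-1}$, and compute $g_i=U(x^i)-x^i$. If $g_i=0$, return $x^i$. Otherwise set $\Omega_i=\{z\in\Omega_{i-1}\mid\langle g_i,z-x^i\rangle\ge0\}$.
3. Return any $\hat x\in X$ with $\|U(x^i)-\hat x\|\le q\|x^i-\hat x\|$ for all $i$.

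**Theorem 3.2 (Cutting-Plane Error Bound).** *Suppose every $z\in X$ can be written as $z=c+Bv+rv'$ with $\|v\|^2+\|v'\|^2\le R^2$. If*

$$k>2R^2+2\log\det(\mathrm{Id}+r^{-2}B^*B),$$

*then Algorithm 1 returns a point within $\epsilon$ of $x^*$.*

*Proof.* See Section A.2. ∎

**Corollary 3.3 (Error Reduction at One Scale).** *Let $\dim H=m$ and $m'=\min\{\tau,m\}$. Given a point $c$ within $\rho\epsilon$ of $x^*$, where $\rho\ge1$, one can find a point within $\epsilon$ of $x^*$ using $O\big(1+m'\log(e\rho^2\tau/m')\big)$ calls.*

*Proof.* If $\tau\le m$, apply $\lceil\tau\log\rho\rceil$ updates. Otherwise let $X$ be the ball of radius $\rho\epsilon$ about $c$, and take $B=(\rho\epsilon/\sqrt m)\,\mathrm{Id}$. Theorem 3.2 applies with $R^2=m$, and the log-determinant is at most $m\log(1+72\rho^2\tau/m)$. ∎

### 3.3. A single-scale method

A single-scale algorithm can still use the expansion (2.3). We give the coarse details their own Gaussian weights through $B$ and leave the fine details to the isotropic term $rZ'$. Balancing the two contributions to $R^2$ gives the exponent $d/(d+2)$.

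**Theorem 3.4 (Single-Scale Upper Bound).** *Let $\tau\ge1$, $N\ge1$, and $m=\min\{I,(\tau N^2)^{d/(d+2)}\}$. With suitable $X$, $c$, and $B$, Algorithm 1 reaches accuracy $\epsilon$ on every consistent instance using*

$$O\Big(m\log\frac{e\tau N^2}{m^{1+2/d}}\Big)$$

*calls to $U_1$.*

*Proof.* See Section A.3. ∎

## 4. Lower bounds

We first construct update rules on Euclidean space that reveal their fixed point slowly. We then encode that point in a Lipschitz function that vanishes on the coarse grids.

### 4.1. General update rules

**Lemma 4.1 (Nested Boxes).** *Let $a,\epsilon>0$, and put $\beta=q^2/(1-q^2)$ and $b=\max\{8,\lceil\sqrt{128/\beta}\,\rceil\}$. Let $m$ be an integer with $1\le m\le\max\{1,\beta/128\}$. There is a finitely supported random pair $(\theta,u)$, with $\theta\in[0,a]^m\times\{\pm2\epsilon\}$ and*

$$|u(\xi)-\theta|\le q|\xi-\theta|\qquad\text{for all }\xi\in\mathbb R^{m+1},\tag{4.1}$$

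*that has the following property. Any algorithm that finds $\theta$ to within $\epsilon$ with probability at least $2/3$ evaluates $u$, in expectation, at least*

$$\max\Big\{\frac13,\ \frac m{12\log b}\log\frac{\beta a^2}{2^{11}\epsilon^2}\Big\}$$

*times.*

*Proof.* See Section A.4. ∎

**Theorem 4.2 (Calls Forced by One Scale).** *Let $N\ge2^{d+5}$ and $h_s\le1/4$. Put $c_0=2^{-d-17}$ and*

$$m_s=\min\{\tau,h_s^{-d}\},\qquad\Phi_s=1+m_s\log_+\frac{c_0\tau N^2h_s^2}{m_s}.$$

(i) *Every $\epsilon$-accurate single-scale algorithm makes $\gtrsim\Phi_s$ calls in expectation on some sampled instance.*

(ii) *If $Nh_s\ge2^{d+3}$, then every $\epsilon$-accurate algorithm makes $\gtrsim\Phi_s$ calls at scales $1,\dots,s$ in expectation on some sampled instance.*

*Proof.* See Section A.5. ∎

### 4.2. Affine rules and convex quadratics

The rules of Lemma 4.1 are discontinuous. The next bound uses only affine rules.

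**Theorem 4.3 (Affine Lower Bound).** *Let $k$ be an integer with $1\le k\le(2h_s)^{-d}/6$. Consider either of the following classes of sampled instances.*

(a) *Each update is an affine $q$-Lipschitz map. In this case put $\varrho=q$.*

(b) *Each update is a unit gradient step on a quadratic whose Hessian has spectrum in $[1-q,1+q]$. In this case put $\kappa=\frac{1+q}{1-q}$ and $\varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.*

*Suppose a deterministic algorithm makes at most $k$ calls at scales $1,\dots,s$, and any finite number at coarser scales. Then, on some instance of the class,*

$$\|\hat x-x_1^*\|\ge2^{-d/2-3}Lh_s\,\varrho^k.$$

*Proof.* See Section A.6. ∎

With $s=1$, case (a) shows that no deterministic algorithm improves Theorem 3.1(i) by more than a constant factor in this range of $k$, even if coarse calls are free.

**Corollary 4.4 (Separation on Quadratics).** *Fix $\kappa>1$, take $\epsilon=Lh$, and let $h\to0$. On class (b), greedy multiscale has cost $O_\kappa(I^p)$. Every deterministic single-scale algorithm needs at least*

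$$(1-o(1))\frac{\log(1/h)}{\log(1/\varrho)}$$

*gradient evaluations in the worst case.*

*Proof.* The first claim follows from Theorem 3.1(i). For the second, it suffices to consider budgets $1\le k\le\log(1/h)/\log(1/\varrho)$. For small $h$ there is a coarsest scale with $6k\le(2h_s)^{-d}$, and it satisfies $h_s\gtrsim k^{-1/d}$. Theorem 4.3 then forces $k^{-1/d}\varrho^k\lesssim h$. Taking logarithms proves the claim. ∎

## 5. Cost comparison with a single-scale approach

The bounds of Sections 3 and 4 meet, which gives the main result.

**Theorem 5.1 (Optimal Multiscale and Single-Scale Costs).** *Let $d\ge1$, $p>0$, $q\in(0,1)$, $S\ge2$, and $N=L/\epsilon\ge2^{d+12}$. Put*

$$n=\min\{I,N^d\},\qquad M=\min\{\tau,n\},\qquad M'=\min\{\tau,\ I,\ (\tau N^2)^{d/(d+2)}\}.$$

*Then*

$$C_{\rm MS}\asymp n^p\Big(1+M\log\frac{e\tau N^2}{M\,n^{2/d}}\Big),\tag{5.1}$$

$$C_{\rm SS}\asymp I^p\Big(1+M'\log\frac{e\tau N^2}{(M')^{1+2/d}}\Big).\tag{5.2}$$

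*Both upper bounds are attained by deterministic algorithms that succeed on every consistent instance.*

*Proof.* See Section A.7. ∎

If $N^d$ is much smaller than $I$, a multiscale algorithm saves work simply by never calling the finest scale. The comparison is more delicate when the accuracy requires that scale.

**Corollary 5.2 (Size of the Multiscale Advantage).** *In the setting of Theorem 5.1, suppose $N^d\ge I$. Then*

$$\frac{C_{\rm SS}}{C_{\rm MS}}\asymp1+\frac{\log_+(I/\tau)}{1/\tau+\log(eN^d/I)}.$$

*In particular, if $N^d=I$ and $q\ge1/e$, then $C_{\rm SS}/C_{\rm MS}\asymp\log\big(2+(1-q)I\big)$.*

*Proof.* The quantity $(\tau N^2)^{d/(d+2)}$ is a weighted geometric mean of $\tau$ and $N^d$. Hence $n=I$ and $M=M'=\min\{\tau,I\}$. For $\tau\ge I$, the right sides of (5.1) and (5.2) coincide. For $\tau<I$, they are comparable to $I^p(1+\tau\log(eN^d/I))$ and $I^p(1+\tau\log(eN^d/\tau))$, respectively. Finally, $1/\tau\asymp1-q$ for $q\ge1/e$. ∎

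**Corollary 5.3 (When Greedy Multiscale Is Optimal).** *In the setting of Theorem 5.1, let $C_{\rm GM}$ be the least cost of an $\epsilon$-accurate greedy schedule. Then*

$$C_{\rm GM}\asymp n^p\big(1+\tau\log(eN^2/n^{2/d})\big).$$

*Consequently $C_{\rm GM}\asymp C_{\rm MS}$ for $\tau\le n$, whereas*

$$\frac{\tau/n}{\log(e\tau/n)}\lesssim\frac{C_{\rm GM}}{C_{\rm MS}}\lesssim\frac\tau n\qquad\text{for }\tau\ge n.$$

*Proof.* See Section A.8. ∎

**Remark 5.4 (Scale-dependent rates).** Suppose scale $s$ has its own rate $q_s$, and $\tau_s=1/\log(1/q_s)$ satisfies $\tau_{s+1}\le\tau_s\le\Lambda\tau_{s+1}$. Then (5.2) holds with $\tau=\tau_1$. Formula (5.1) holds with the value of $\tau_s$ at a scale where $I_s\asymp n$, and with constants that also depend on $\Lambda$. Indeed, the upper bound calls only such a scale and coarser ones. The lower bound uses constant updates at all scales coarser than such a scale.

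A gradient penalty like the one in [13, Section 2.1] typically gives $\tau_s\asymp h_s^{-2}$ for gradient descent. Take these rates and $N^d=I$. For $d=1$, the worst-case greedy cost has order $I^{p+2}$, while both optimal costs have order $I^{p+1}\log I$. For $d\ge2$, the greedy method is optimal. Its advantage over the best single-scale algorithm is bounded for $d=2$ and has order $\log I$ for $d\ge3$.

## 6. Conclusion

We determined the optimal cost of solving a discretized problem from two pieces of information, a Lipschitz bound on the solution and a contraction rate for the updates. At grid accuracy and for $q\ge1/e$, the quantity $(1-q)I$ governs the outcome. When it is large, the greedy method of [13] is optimal and gains a logarithmic factor over every single-scale algorithm. When it is small, cutting planes beat the greedy method, and coarse problems give only a bounded further gain.

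Two questions remain. One is whether (5.2) can be attained with nearly linear arithmetic per call. The other is to find matching formulas, in all parameter ranges, for gradient oracles of smooth strongly convex objectives. Theorem 4.3 settles only part of that problem.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1 (Greedy multiscale error bound)

Put $\eta_s=\|x_s^{K_s}-x_s^*\|$ and $\eta_{S+1}=0$. Interpolation does not increase the norm, so

$$\|x_s^0-x_s^*\|\le\eta_{s+1}+\|w_s\|,\qquad\eta_s\le q^{K_s}(\eta_{s+1}+\|w_s\|).\tag{A.1}$$

For (i), we have $q^{\bar K}\le1/3$. Downward induction gives $\eta_s\le ALh_s$ for $s\ge2$, and hence $\eta_1\le3ALh\,q^{K_1}$. The cost bound is a geometric sum, by (2.1).

For (ii), unrolling (A.1) gives $\eta_1\le\sum_sq^{r_s}\|w_s\|$. Let $f_s$ be the piecewise linear interpolant of $f$ on $T_s$. Its derivative is the $L^2$ projection of $f'$ onto the functions that are constant on each grid interval. The differences $f_s'-f_{s+1}'$ are therefore orthogonal.

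The function $f_s-f_{s+1}$ consists of disjoint hats of half-width $h_s$, whose heights are the entries of $w_s$ at the new nodes. Thus

$$\sum_{s<S}\frac{2\|w_s\|^2}{h_s^2}=\sum_{s<S}\|f_s'-f_{s+1}'\|_{L^2}^2\le L^2.$$

The Cauchy–Schwarz inequality completes the proof. ∎

### A.2. Proof of Theorem 3.2 (Cutting-plane error bound)

We use two published inequalities.

- For a log-concave probability density, every halfspace containing the centroid has probability at least $1/e$ [7].
- For a centered Gaussian vector $(Y_1,\dots,Y_k)$ with any covariance and any $\lambda>0$, we have $\mathbb P(\max_i|Y_i|\le\lambda)\ge\prod_i\mathbb P(|Y_i|\le\lambda)$ [14].

If $g_i=0$, then $x^i=x^*$ by (2.2). Assume from now on that all $g_i$ are nonzero, and put $u_i=g_i/\|g_i\|$.

*Margin of the cuts.* Suppose $\|U(x^i)-z\|\le q\|x^i-z\|$. Squaring gives

$$2\langle g_i,z-x^i\rangle\ge\|g_i\|^2+\gamma^2\|z-x^i\|^2\ge2\gamma\|g_i\|\,\|z-x^i\|,$$

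so

$$\langle u_i,z-x^i\rangle\ge\gamma\|z-x^i\|.\tag{A.2}$$

This applies to $z=x^*$, which lies in the interior of every $\Omega_i$. The centroids are therefore defined, and step 3 is feasible. The centroid inequality gives

$$\mu(\Omega_k)\le(1-1/e)^k.\tag{A.3}$$

Suppose, for a contradiction, that $\|\hat x-x^*\|>\epsilon$. Let $z=(\hat x+x^*)/2\in X$. Averaging (A.2) for $\hat x$ and $x^*$ and using the triangle inequality gives $\langle u_i,z-x^i\rangle\ge\gamma\epsilon/2=3r$. Hence $z+\Pi\subset\Omega_k$, where

$$\Pi=\{y\mid|\langle u_i,y\rangle|\le3r\text{ for all }i\}.$$

*Mass that survives.* For a standard Gaussian vector $Y$, a symmetric Borel set $F$, and a vector $y$,

$$\mathbb P(Y\in y+F)=e^{-\|y\|^2/2}\,\mathbb E\big[\cosh\langle y,Y\rangle\,\mathbf 1_F(Y)\big]\ge e^{-\|y\|^2/2}\,\mathbb P(Y\in F).$$

Write $z=c+Bv+rv'$ and apply this with $Y=(Z,Z')$ and $y=(v,v')$. It gives

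$$\mu(z+\Pi)\ge e^{-R^2/2}\,\mathbb P(BZ+rZ'\in\Pi).$$

Put $D=\mathrm{Id}+r^{-2}B^*B$, and let $\tilde Z\sim\mathcal N(0,D^{-1})$ be independent of $Z'$. Since $D\succeq\mathrm{Id}$, the density of $Z$ is pointwise at least $(\det D)^{-1/2}$ times that of $\tilde Z$.

Moreover, $BD^{-1}B^*\preceq r^2\,\mathrm{Id}$. Each variable $\langle u_i,B\tilde Z+rZ'\rangle$ thus has variance at most $2r^2$, and lies in $[-3r,3r]$ with probability at least $0.95$. Šidák's inequality yields

$$\mu(\Omega_k)\ge e^{-R^2/2}(\det D)^{-1/2}\,0.95^k.$$

Since $\log\big(0.95/(1-1/e)\big)>1/4$, comparison with (A.3) gives $k\le2R^2+2\log\det D$. This contradicts the hypothesis. ∎

### A.3. Proof of Theorem 3.4 (Single-scale upper bound)

Take $c=0$ and

$$X=\Big\{\sum_\sigma P_\sigma w_\sigma\ \Big|\ \|w_\sigma\|\le ALh_\sigma\text{ for all }\sigma\Big\}.$$

This set is convex and contains $x_1^*$. Let $s$ be the coarsest scale with $I_s\ge m$. Then $I_s\asymp h_s^{-d}\asymp m$. On the orthogonal sum of the spaces $\mathbb R^{I_\sigma}$, $\sigma\ge s$, define

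$$Bv=\sum_{\sigma\ge s}\frac{ALh_\sigma}{\sqrt{I_\sigma}}P_\sigma v_\sigma.$$

Each $z=\sum_\sigma P_\sigma w_\sigma\in X$ equals $Bv+rv'$ with

$$v_\sigma=\frac{\sqrt{I_\sigma}}{ALh_\sigma}w_\sigma,\qquad v'=\frac1r\sum_{\sigma<s}P_\sigma w_\sigma.$$

Here $\|v\|^2\le\sum_{\sigma\ge s}I_\sigma\lesssim m$. If $s=1$, then $v'=0$. If $s>1$, then $m<I$, so $m^{1+2/d}=\tau N^2$ and

$$\|v'\|^2\le(ALh_s/r)^2\le72A^2\tau N^2h_s^2\lesssim m.$$

We may therefore take $R^2\lesssim m$.

Put $Y=\tau N^2/m^{1+2/d}\ge1$. Use an orthonormal basis adapted to the blocks. The block $\sigma=s+j$ has $I_\sigma\lesssim2^{-jd}m$ coordinates. The corresponding diagonal entries of $\mathrm{Id}+r^{-2}B^*B$ are at most

$$1+72A^2\tau N^2h_\sigma^{d+2}\lesssim2^{j(d+2)}Y.$$

Hadamard's determinant inequality gives

$$\log\det(\mathrm{Id}+r^{-2}B^*B)\lesssim m\sum_{j\ge0}2^{-jd}\big(j+\log(eY)\big)\lesssim m\log(eY).$$

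The result follows from Theorem 3.2. ∎

### A.4. Proof of Lemma 4.1 (Nested boxes)

*Construction.* For $j\ge1$, put $\ell_j=a\,b^{-\lfloor(j-1)/m\rfloor}$. Let $J\ge0$ be the number of indices with $\beta\ell_j^2\ge2^{11}\epsilon^2$. Then

$$J\ge\frac m{2\log b}\log\frac{\beta a^2}{2^{11}\epsilon^2}.\tag{A.4}$$

Start with $Q_0=[0,a]^m\times[-2\epsilon,2\epsilon]$ and visit the first $m$ coordinates cyclically. At step $j\le J$, the visited side has length $\ell_j$. Divide it into $b$ equal closed pieces and keep one, uniformly and independently, to obtain $Q_j$.

The first $m$ coordinates of $\theta$ are those of the center of $Q_J$. The last is $\pm2\epsilon$, with an independent fair sign. Thus $\theta\in Q_j$ for all $j$.

For $1\le j\le J$,

$$\operatorname{diam}(Q_j)^2\le\frac{\beta\ell_j^2}{128}+16\epsilon^2\le\frac{\beta\ell_j^2}{64}.\tag{A.5}$$

Indeed, if $\beta\ge128$, the first $m\le\beta/128$ sides have length at most $\ell_j$. If $\beta<128$, then $m=1$ and the first side has length $\ell_j/b$, with $b^2\ge128/\beta$.

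Say that $Q_j$ *answers* $\xi$ if $\operatorname{diam}(Q_j)^2\le\beta\operatorname{dist}(\xi,Q_j)^2$. Define $u(\xi)$ as the projection of $\xi$ onto the first of $Q_1,\dots,Q_J$ that answers it. If none does, set $u(\xi)=\theta$. When $y=u(\xi)$ is such a projection,

$$|\xi-\theta|^2\ge|\xi-y|^2+|y-\theta|^2\ge(1/\beta+1)|y-\theta|^2=q^{-2}|y-\theta|^2.$$

This proves (4.1).

*Counting evaluations.* Draw the boxes only when they are needed. To evaluate $u(\xi)$, check the boxes already drawn. Then draw further boxes until one answers $\xi$ or all $J$ have been drawn.

At most $b/4+2\le b/2$ of the pieces available at step $j$ lie at distance less than $\ell_j/8$ from the corresponding coordinate of $\xi$. By (A.5), each new box therefore answers $\xi$ with conditional probability at least $1/2$. Given the past, one evaluation draws at most two boxes in expectation. If $K$ is the total number of evaluations, the expected number of boxes drawn is at most $2\,\mathbb EK$.

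Let $F$ be the event that some query is answered by no box. On $F$, we have $K\ge1$ and all $J$ boxes have been drawn. Hence

$$\mathbb EK\ge\max\{1,J/2\}\,\mathbb P(F).$$

The event $F$ is determined by the boxes and the algorithm's seed. Outside $F$, the output is the same for both signs of the last coordinate, and it is within $\epsilon$ of $\theta$ for at most one of them. Thus

$$\tfrac23\le\mathbb P(F)+\tfrac12\big(1-\mathbb P(F)\big),$$

which gives $\mathbb P(F)\ge1/3$. Together with (A.4), this proves the lemma. ∎

### A.5. Proof of Theorem 4.2 (Calls forced by one scale)

*Bumps.* The *$s$-cells* are the $\nu=(2h_s)^{-d}$ dyadic cubes of side $2h_s$ in $[0,1]^d$. For an $s$-cell $C$, let $\phi_C(t)$ be the max-norm distance from $t$ to $\mathbb R^d\setminus C$. This function is $1$-Lipschitz and vanishes outside the interior of $C$. In particular, it vanishes on $T_\sigma$ for $\sigma>s$.

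Consider cells with disjoint interiors, possibly of different sizes, and coefficients $|\lambda_C|\le L$. The sum $\sum_C\lambda_C\phi_C$ is bounded by $L$. It is also $L$-Lipschitz, as one sees by splitting a segment at the cell boundaries.

For a function $\psi$, write $\|\psi\|$ for the norm of its samples on $T_1$. At least $(h_s/h)^d$ points of $T_1$ lie within max-norm distance $h_s/2$ of the center of $C$, and $\phi_C\ge h_s/2$ at these points. Therefore

$$\|\phi_C\|^2\ge h_s^{d+2}/4.\tag{A.6}$$

*Lifting a rule.* Let $E$ be a linear map into $\mathbb R^{I_\sigma}$ that is a multiple, possibly zero, of an isometry. Let $E^+$ be its pseudoinverse. If $u$ satisfies (4.1), then

$$U=E\circ u\circ E^+\tag{A.7}$$

satisfies (2.2) with fixed point $E\theta$. Indeed, $EE^+$ is an orthogonal projection, so

$$\|U(x)-E\theta\|\le q\|EE^+x-E\theta\|\le q\|x-E\theta\|.$$

*The instance.* Let $\beta$ and $b$ be as in Lemma 4.1, and put

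$$m=\min\{\nu/2,\ \max\{1,\lfloor\beta/128\rfloor\}\}.$$

Among the $\nu/2$ cells in the half $t_1\le1/2$, choose $m$ disjoint groups, each containing $\lfloor\nu/(2m)\rfloor\ge\nu/(4m)$ cells. Let $\psi_j$ be the sum of the bumps in group $j$.

Let $\psi_{m+1}$ be the sum of the bumps of all $s'$-cells in the half $t_1\ge1/2$. We take $s'=S-1$ for (i) and $s'=s$ for (ii). In both cases $Nh_{s'}\ge2^{d+3}$. By (A.6),

$$\|\psi_j\|^2\ge2^{-d-4}h_s^2/m\quad(j\le m),\qquad\|\psi_{m+1}\|^2\ge2^{-d-3}h_{s'}^2\ge(2/N)^2.$$

Draw $(\theta,u)$ from Lemma 4.1 with $a^2=2^{-d-4}L^2h_s^2/m$, and put

$$f=\sum_{j=1}^{m+1}\theta_j\frac{\psi_j}{\|\psi_j\|}.$$

Every bump has a coefficient of magnitude at most $L$, so $f$ is admissible in Definition 2.2. Define linear maps $E_\sigma$ by $E_\sigma\theta=f|_{T_\sigma}$. The map $E_1$ is an isometry.

For (i), define $U_1$ by (A.7), and let the other updates be the constant maps $E_\sigma\theta$. A single-scale algorithm never calls them.

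For (ii), all bumps are translates of one another by vectors of the lattice $2h_s\mathbb Z^d$. They have equal sample norms at each scale $\sigma\le s$, so $E_\sigma$ is a multiple of an isometry. For $\sigma>s$ we have $E_\sigma=0$. Define every $U_\sigma$ by (A.7). Calls at scales $\sigma>s$ then return zero.

In both cases, each counted call can be simulated by one evaluation of $u$. An output within $\epsilon$ of $E_1\theta$ gives, through $E_1^+$, a point within $\epsilon$ of $\theta$. By Lemma 4.1, the expected number of counted calls on some instance is

$$\gtrsim1+\frac m{\log b}\log_+\frac{2^{-d-15}\beta N^2h_s^2}{m}.\tag{A.8}$$

*Comparison with $\Phi_s$.* From $\beta=1/(e^{2/\tau}-1)$ we obtain

$$(\tau-1)/2\le\beta\le\tau/2,\qquad\beta\ge e^{-2/\tau}.$$

If $\beta\ge128$, then $b=8$, $\beta\ge\tau/4$, and $m_s\lesssim m\le m_s$. Thus (A.8) is $\gtrsim\Phi_s$.

If $\beta<128$, then $\tau<257$, $m=1$, and $b\le13e^{1/\tau}$. Consequently $\log b\lesssim1/\tau$ and $\tau\log_+(2^{d+15}/\beta)\lesssim1$. So (A.8) is $\gtrsim1+\tau\log_+(N^2h_s^2)$. This is at least $\Phi_s$, because $m_s\le\tau$ and $c_0\tau/m_s\le1$. ∎

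### A.6. Proof of Theorem 4.3 (Affine lower bound)

*A finite chain.* Let $(\delta_j)_{j\ge1}$ be the standard basis of $\ell^2$, and let $\Sigma\delta_j=\delta_{j+1}$. Put $G=q\Sigma$ in case (a) and $G=\frac q2(\Sigma+\Sigma^*)$ in case (b). Both operators have norm at most $q$. The unit vector

$$z=\sqrt{1-\varrho^2}\sum_{j\ge1}\varrho^{j-1}\delta_j$$

satisfies $(\mathrm{Id}-G)z=\alpha\delta_1$ for a scalar $\alpha$. In case (b), this follows from $q(1+\varrho^2)=2\varrho$.

Let $W=\operatorname{span}\{\delta_1,\dots,\delta_k,z\}$. It has an orthonormal basis consisting of $\delta_1,\dots,\delta_k$ and the normalized tail of $z$. Write $z_1,\dots,z_{k+1}$ for the coordinates of $z$ in this basis, so that $z_{k+1}=\varrho^k$.

The compression $G'$ of $G$ to $W$ has norm at most $q$ and is symmetric in case (b). It satisfies $(\mathrm{Id}-G')z=\alpha\delta_1$, and $G'\delta_j\in\operatorname{span}\{\delta_1,\dots,\delta_{j+1}\}$ for $j<k$.

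*The instances.* Let $\nu=(2h_s)^{-d}$ and $\ell=L\sqrt\nu/4$. Given orthonormal vectors $v_1,\dots,v_{k+1}\in\mathbb R^\nu$, let $V:W\to\mathbb R^\nu$ send the basis of $W$ to them. Put

$$\theta=\ell Vz,\qquad u(\xi)=VG'V^*\xi+\ell\alpha v_1=\theta+VG'V^*(\xi-\theta).$$

Index $\mathbb R^\nu$ by the $s$-cells, and let $E_\sigma\theta$ be the samples of $\sum_C\theta_C\phi_C$ on $T_\sigma$. As in Section A.5, each $E_\sigma$ is a multiple of an isometry, and it vanishes for $\sigma>s$.

Define $U_\sigma$ by (A.7). It is affine, and its linear part $G_\sigma$ has norm at most $q$. In case (b), $G_\sigma$ is symmetric, so $U_\sigma$ is a unit gradient step on a quadratic with Hessian $\mathrm{Id}-G_\sigma$. The instance is sampled provided $|\theta|_\infty\le L$.

*Choosing the rotation.* By padding, assume there are exactly $k$ calls at scales $1,\dots,s$. If the $j$th of them is $U_\sigma(x)$, put $\xi_j=E_\sigma^+x$. Put $\xi_{k+1}=E_1^+\hat x$.

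We choose $v_j$ once $\xi_j$ is known. Let $y_{j-1}=\sum_{i<j}z_iv_i$. Let $F_j$ be the space of vectors that are orthogonal to $\xi_1,\dots,\xi_j,v_1,\dots,v_{j-1}$ and vanish on every coordinate where $y_{j-1}$ exceeds $2/\sqrt\nu$ in magnitude. Since $|y_{j-1}|\le1$, there are at most $\nu/4$ such coordinates. Hence

$$\dim F_j\ge\nu-\nu/4-(2k+1)\ge\nu/4.$$

An extreme point of $F_j\cap[-1,1]^\nu$ has at least $\dim F_j$ coordinates equal to $\pm1$. Normalize one to obtain $v_j$, which then satisfies $|v_j|_\infty\le2/\sqrt\nu$.

A coordinate of the partial sum changes only while its magnitude is at most $2/\sqrt\nu$, and then by at most $2/\sqrt\nu$. Thus $|y_{k+1}|_\infty\le4/\sqrt\nu$, and $|\theta|_\infty\le L$.

Every $v_i$ with $i\ge j$ is orthogonal to $\xi_j$. For $j\le k$, the answer $u(\xi_j)$ therefore depends only on $\xi_j$ and $v_1,\dots,v_j$. So the construction is well defined, and all its answers agree with the final instance.

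Finally, $v_{k+1}\perp\xi_{k+1}$ gives $|\xi_{k+1}-\theta|\ge\ell\varrho^k$. By (A.6),

$$\|\hat x-x_1^*\|\ge\|E_1(\xi_{k+1}-\theta)\|\ge\tfrac12h_s^{1+d/2}\,\ell\varrho^k=2^{-d/2-3}Lh_s\varrho^k.\qquad∎$$

### A.7. Proof of Theorem 5.1 (Optimal multiscale and single-scale costs)

The logarithms in (5.1) and (5.2) are at least one. We also use $n^{-1/d}\asymp\max\{h,1/N\}$.

*Multiscale upper bound.* Let $s$ be the coarsest scale with $2ALh_s\le\epsilon$, or $s=1$ if there is none. Then $h_s\asymp n^{-1/d}$ and $I_s\asymp n$. The number $\rho=6ANh_s$ satisfies $1\le\rho\lesssim N/n^{1/d}$.

Start from zero at scale $S$. At each scale $\sigma>s$, use Corollary 3.3 to reduce the error from $3ALh_\sigma$ to $ALh_\sigma$, and then interpolate. The first inequality in (A.1) supplies the required initial bound at the next scale.

At scale $s$, reduce the error by the factor $\rho$, to $\epsilon/2$, and apply $P_s$. If $s>1$, then (2.3) adds an error of at most $ALh_s\le\epsilon/2$. If $s=1$, nothing is added. The output is thus within $\epsilon$ of $x_1^*$.

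The function $m\mapsto m\log(eY/m)$ increases on $(0,Y]$. With $\bar m=\min\{\tau,I_s\}\asymp M$, the number of calls at each scale is therefore

$$\lesssim1+\bar m\log\frac{9e\rho^2\tau}{\bar m}\lesssim1+M\log\frac{e\tau N^2}{Mn^{2/d}}.$$

Since $\sum_{\sigma\ge s}I_\sigma^p\lesssim n^p$, the upper bound in (5.1) follows.

*Single-scale upper bound.* If $\tau<1$, then $M'=\tau$. By (2.3), it suffices to apply $\lceil\tau\log(AN)\rceil$ updates from zero, and this is within (5.2).

Suppose $\tau\ge1$, and let $m$ be as in Theorem 3.4. If $m\le\tau$, then $M'=m$, and that theorem gives the bound.

Otherwise $M'=\tau<\min\{I,N^d\}$. Apply Theorem 3.4 with $\tau^{1/d}$ in place of $N$. It reaches accuracy $L\tau^{-1/d}$ in $O(\tau)$ calls. A further $\lceil\tau\log(N/\tau^{1/d})\rceil$ updates reach accuracy $\epsilon$. The total is $O(\tau\log(eN^2/\tau^{2/d}))$, as required.

*Multiscale lower bound.* Put $\Gamma=2^{d+10}$, so that $c_0\Gamma^2\ge e$ and $N\ge4\Gamma$. Let $s$ be the finest scale with $h_s\ge\Gamma/N$. Then $h_s\le1/4$, $h_s\asymp n^{-1/d}$, and $m_s\asymp M$.

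The argument of the logarithm in $\Phi_s$ is at least $e$ and is comparable to the argument in (5.1). The two logarithms are therefore comparable. Theorem 4.2(ii) forces $\gtrsim\Phi_s$ calls, each of cost at least $I_s^p\gtrsim n^p$. This proves the lower bound in (5.1).

*Single-scale lower bound.* First suppose $M'\ge(4\Gamma)^d$. Let $s$ be the finest scale with $h_s\ge\Gamma(M')^{-1/d}$. Then $h_s\le1/4$. Because $M'\le I$, we also have $h_s\le2\Gamma(M')^{-1/d}$.

Since $h_s^{-d}\le M'\le\tau$, it follows that $m_s=h_s^{-d}\asymp M'$ and

$$\frac{c_0\tau N^2h_s^2}{m_s}=c_0\tau N^2h_s^{d+2}\ge\frac{e\tau N^2}{(M')^{1+2/d}}.$$

Theorem 4.2(i) gives the lower bound in (5.2).

Now suppose $M'<(4\Gamma)^d$, and take $h_s=1/4$. Since $\min\{\tau,1\}\le M'\le\tau$, we have $M'\asymp\min\{\tau,1\}\asymp m_s$. The quantity $M'\log(e(M')^{-2/d})$ is bounded above, so

$$1+M'\log\frac{e\tau N^2}{(M')^{1+2/d}}\lesssim1+M'\log\frac{\tau N^2}{M'}\lesssim\Phi_s.$$

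Theorem 4.2(i) again applies. ∎

### A.8. Proof of Corollary 5.3 (When greedy multiscale is optimal)

For the upper bound, run the multiscale algorithm of Section A.7 with plain updates in place of Corollary 3.3. This is a greedy schedule with $O(1+\tau\log(e\rho))$ calls at each visited scale.

For the lower bound, let $s$ be the finest scale with $h_s\ge\Gamma/N$. Take $f=L\sum_C\phi_C$, summed over all $s$-cells, and let

$$U_\sigma(x)=qx+(1-q)x_\sigma^*.$$

The iterates vanish at scales $\sigma>s$. By (A.6), $\|x_1^*\|\ge2^{-d/2-1}Lh_s\ge e\epsilon$. The number $k$ of updates at scales $1,\dots,s$ must therefore be positive, and each of them costs $\gtrsim n^p$.

If $s=1$, the final error is exactly $q^k\|x_1^*\|$. Hence $k\gtrsim\tau\log(eN^2/n^{2/d})$.

If $s>1$, then $N/n^{1/d}\asymp1$, so it suffices to show $k\gtrsim\tau$. Interpolation does not increase the maximum norm. Every entry of the output thus has magnitude at most $(1-q^k)Lh_s\le kLh_s/\tau$. An accurate output has norm at least $\|x_1^*\|/2\gtrsim Lh_s$, which forces $k\gtrsim\tau$.

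The comparison with $C_{\rm MS}$ follows from (5.1). For $\tau\ge n$, use $\log(eY)\le\log(eYY')\le\log(eY)\log(eY')$ with $Y=N^2/n^{2/d}$ and $Y'=\tau/n$. ∎
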